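# Worst-Case Convergence Rates of Subspace Correction Methods with Nonlinear Inexact Solvers for Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive subspace correction method for a symmetric positive semidefinite system is studied when some local solvers are known only through quadratic inequalities, such as a relative error tolerance. These solvers must contract the local error, but they may be nonlinear and may change from call to call. We bound the worst-case energy norm rate of one sweep by a sup–inf formula with explicit local terms. The bound is an identity if each subspace carrying such a solver has two independent directions that are energy orthogonal to all the other subspaces. Prescribed linear solvers need no such condition, so the identity of Wu, Lee, Xu and Zikatanov is a special case. Two comparisons hold without the condition. If exact solvers on $J\ge2$ subspaces give the rate $\rho$, then solvers with relative tolerance $\delta<1$ give a rate of at most $(\rho+\delta)/(1+\rho\delta)$, and the constant $1/(1-\rho^2)$ grows by a factor of at most $(1+2\delta\cos(\pi/J)+\delta^2)/(1-\delta^2)$. The first bound is the best one independent of $J$, and the second factor is the best one independent of $\rho$.

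*Mathematics subject classification:* 65F10, 65N22, 65N55.

*Key words:* Semidefinite systems, Subspace corrections, Xu–Zikatanov identity, Inexact solvers, Worst-case rate.

## 1. Introduction

Let $V$ be a real Hilbert space with inner product $(\cdot,\cdot)$, and let $A\ne0$ be a bounded, symmetric, positive semidefinite operator on $V$ with closed range. Our subject is the iterative solution of

$$Au=b,\qquad b\in\mathcal R(A). \tag{1.1}$$

The main examples are finite dimensional, such as discretized elliptic problems with Neumann boundary conditions.

Gauss–Seidel, multiplicative Schwarz and multigrid iterations for (1.1) are successive subspace correction methods [14]. For definite problems, Xu and Zikatanov [15] expressed their energy norm convergence rate by an identity. It was extended to semidefinite problems in [5], and Wu, Lee, Xu and Zikatanov [13, Theorem 3.1] proved it for all linear local solvers that contract the local energy seminorm. Park and Xu [7] derived it from auxiliary space theory. Park [6] recently obtained an identity for composite quadratic minimization. There the local problems follow a prescribed rule, built from linear operators and convex functionals, and the constant involves a supremum over correction paths.

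These identities describe one given method. On a large subspace, however, the local problem is often solved by an inner iteration such as conjugate gradients. Such a solver is nonlinear, and one usually knows only a few inequalities that its output satisfies. For linear solvers, [13, Theorem 3.2] estimates the rate from inequalities of this kind, but that estimate is not sharp even for exact solvers. Bounds for nonlinear or approximate coarse solvers are given in [16, 17] for two-level methods and in [3, 12] for multigrid cycles.

We determine the rate that such inequalities guarantee when any number of the local solvers are inexact.

1. Theorem 3.1 bounds the worst-case rate by a sup–inf formula over decompositions. Equality holds under a condition (U): each subspace whose solver is specified only by inequalities contains two directions uncoupled from the other subspaces. The theorem contains [13, Theorem 3.1]. It also sharpens [13, Theorem 3.2], and under (U) replaces that estimate by an identity.
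2. Theorem 3.2 gives the two comparisons stated in the abstract, without assuming (U). Theorem 3.3 proves their optimality.

Condition (U) is natural for domain decomposition. It generally fails for inexact solvers on one-dimensional or nested subspaces, and then we prove only the upper bounds. Example 4 shows that equality can fail without it.

Several ingredients come from earlier work. The telescoping of energies is standard [14, 15]. Describing an algorithm by Gram matrices, which is exact when enough dimensions are available, is the idea behind performance estimation [1, 11]. The planar sets in Section 2 are scaled relative graphs in the sense of [10]. The expression $(\rho+\delta)/(1+\rho\delta)$ is the one in the Schwarz–Pick lemma.

Throughout, $\mathcal N$ is the null space of $A$, and $H=V/\mathcal N$ is the Hilbert space with inner product $\langle v,w\rangle=(Av,w)$ and norm $|v|$. Adjoints, orthogonality and operator norms refer to this inner product. We write

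$$G(s,r)=\begin{pmatrix}|s|^2&\langle s,r\rangle\\ \langle s,r\rangle&|r|^2\end{pmatrix},\qquad |s\wedge r|=\sqrt{\det G(s,r)} .$$

For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite.

Section 2 describes the local solvers. Section 3 contains the identity and the comparisons, and Section 4 applies them. The main technical step, Lemma 3.2, is proved in Section 5.

## 2. Conditions on the Subspace Solvers

Let $W$ be a closed subspace of $H$. If a local problem has exact solution $s\in W$ and the solver returns $d\in W$, the local error left over is $r=s-d$. We describe a solver by the pairs $(s,r)$ that it is allowed to produce.

**Definition 2.1.** A *solver class* on $W$ is a set $\Gamma\subset W\times W$ of one of two types.

- **(L)** $\Gamma=\{(s,Ss):s\in W\}$, where $S=I-T$ is a linear operator on $W$ with $\|S\|<1$. Its *radius* is $\|S\|$.
- **(Q)** $\Gamma=\{(s,r):G(s,r)\in\mathcal C\}$. Here $\mathcal C\neq\{0\}$ is a closed convex cone of positive semidefinite $2\times2$ matrices such that, for some $\delta\in[0,1)$, $M_{22}\le\delta^2M_{11}$ for all $M\in\mathcal C$. Its *radius* is the least such $\delta$.

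In type (Q) we require that every $s\in W$ occurs in some pair of $\Gamma$. This is automatic if $\dim W\ge2$.

Type (L) is the hypothesis of [13]. Type (Q) covers any consistent family of non-strict homogeneous linear inequalities in $|s|^2$, $\langle s,d\rangle$ and $|d|^2$ that forces a contraction. No linearity or continuity of the solver is assumed.

The *local term* of $\Gamma$ is

$$\varphi(p,q)=\sup_{(s,r)\in\Gamma,\ s\ne0}\frac{(\langle s,p\rangle-\langle r,q\rangle)^2}{|s|^2-|r|^2},\qquad p,q\in W, \tag{2.1}$$

with $\varphi=0$ if $W=\{0\}$. Its square root is a seminorm on $W\times W$. For type (Q), set

$$M(z)=\begin{pmatrix}1&\operatorname{Re}z\\ \operatorname{Re}z&|z|^2\end{pmatrix},\qquad \Lambda=\{z\in\mathbb C:\ \operatorname{Im}z\ge0,\ M(z)\in\mathcal C\}.$$

The set $\Lambda$ is nonempty and compact, and the radius equals $\max_{z\in\Lambda}|z|$.

**Lemma 2.1.** *For type (L), with $\bar T=T+T^*-T^*T$,*

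$$\varphi(p,q)=\langle\bar T^{-1}(p-S^*q),\,p-S^*q\rangle\ \ge\ |p|^2-|q|^2. \tag{2.2}$$

*For type (Q) with $\dim W\ge2$,*

$$\varphi(p,q)=\max_{z\in\Lambda}\frac{|p|^2-2\operatorname{Re}z\,\langle p,q\rangle+2\operatorname{Im}z\,|p\wedge q|+|z|^2|q|^2}{1-|z|^2}. \tag{2.3}$$

*Proof.* For type (L) we have $\bar T=I-S^*S$, and the quotient in (2.1) is $\langle s,p-S^*q\rangle^2/\langle\bar Ts,s\rangle$. This gives the equality in (2.2). The inequality follows from

$$\varphi(p,q)\ge2\langle p-S^*q,p\rangle-\langle\bar Tp,p\rangle=|p|^2-|q|^2+|q-Sp|^2 .$$

For type (Q), the singular value decomposition of the map $\mathbb R^2\to W$ with columns $f,g$ gives

$$\max_{x,y\text{ orthonormal}}\big(\langle x,f\rangle+\langle y,g\rangle\big)^2=|f|^2+|g|^2+2|f\wedge g|, \tag{2.4}$$

since both sides are the squared sum of the singular values. The pairs in $\Gamma$ with $|s|=1$ are exactly those with $r=(\operatorname{Re}z)s+(\operatorname{Im}z)n$, where $z\in\Lambda$ and $s,n$ are orthonormal. Apply (2.4) with $f=p-(\operatorname{Re}z)q$ and $g=-(\operatorname{Im}z)q$. □

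**Example 1: a relative tolerance.** Let $\Gamma$ be defined by $|r|\le\delta|s|$. Then, in any dimension,

$$\varphi(p,q)=\frac{(|p|+\delta|q|)^2}{1-\delta^2}. \tag{2.5}$$

The Cauchy–Schwarz inequality gives the upper bound. It is attained when $s$ points along $p$, $r$ points along $-q$, and $|r|=\delta|s|$. Every class of radius at most $\delta$ is contained in this one, so (2.5) bounds its local term. In particular, $\sqrt\varphi$ is always continuous.

**Example 2: Galerkin solvers.** Add the condition $\langle r,d\rangle=0$ to Example 1. It holds for preconditioned conjugate gradients started from zero. Then $|s|^2-|r|^2=|d|^2$, and the tolerance reads $|r|\le\tau|d|$ with $\tau=\delta/\sqrt{1-\delta^2}$. Since $\langle s,p\rangle-\langle r,q\rangle=\langle d,p\rangle+\langle r,p-q\rangle$, formula (2.4) gives, for $\dim W\ge2$,

$$\varphi(p,q)=|p|^2+\tau^2|p-q|^2+2\tau|p\wedge q|. \tag{2.6}$$

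**Example 3: the conditions of [13].** Conditions (H1) and (H2) of [13] are

$$|d|^2\le\omega\langle d,s\rangle,\qquad |d|^2\ge\beta|s|^2, \tag{2.7}$$

with $0<\omega<2$ and $0<\beta\le\omega^2$. The restriction $\beta\le\omega^2$ is forced by consistency. These conditions define a class of type (Q), because

$$|s|^2-|r|^2=2\langle d,s\rangle-|d|^2\ge\frac{2-\omega}{\omega}|d|^2\ge\frac{\beta(2-\omega)}{\omega}|s|^2 .$$

Writing $\langle s,p\rangle-\langle r,q\rangle=\langle s,p-q\rangle+\langle d,q\rangle$ and using $|s|\le|d|/\sqrt\beta$, we find

$$\varphi(p,q)\le\frac{\omega}{\beta(2-\omega)}\big(|p-q|+\sqrt\beta\,|q|\big)^2. \tag{2.8}$$

In these examples $\Lambda$ contains a real point, namely $0$, $0$ and $1-\omega$. The next lemma therefore applies to all three.

**Lemma 2.2.** *Let $\Gamma$ be of type (Q), and suppose that $\Lambda$ contains a real number $t$. Every pair in $\Gamma$ lies on the graph of a linear operator whose whole graph is contained in $\Gamma$.*

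*Proof.* For the zero pair take $tI$. Otherwise normalize $|s|=1$ and write $G(s,r)=M(z)$ with $z\in\Lambda$. If $z$ is real, take $zI$.

If $z$ is not real, write $r=(\operatorname{Re}z)s+(\operatorname{Im}z)n$ with $s,n$ orthonormal. Set $Ss=r$ and $Sn=-(\operatorname{Im}z)s+(\operatorname{Re}z)n$, and let $S=tI$ on the orthogonal complement of $\operatorname{span}\{s,n\}$. For the corresponding splitting $x=x'+x''$,

$$G(x,Sx)=|x'|^2M(z)+|x''|^2M(t)\in\mathcal C. \qquad\square$$

## 3. Worst-Case Convergence Rate of the Subspace Correction Method

Let $V_1,\dots,V_J$ be closed subspaces of $V$ such that each $V_k+\mathcal N$ is closed and

$$V=\mathcal N+V_1+\dots+V_J. \tag{3.1}$$

The closedness assumptions are automatic in finite dimensions.

**Algorithm 3.1.** Let $u_0$ be the current iterate. For $k=1,\dots,J$, compute an approximation $d_k\in V_k$ to a solution $s_k\in V_k$ of

$$(As_k,y)=(b-Au_{k-1},y)\qquad\forall y\in V_k,$$

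and set $u_k=u_{k-1}+d_k$. The next iterate is $u_J$.

### 3.1. Notation and assumptions

From now on vectors are taken modulo $\mathcal N$. Let $H_k$ be the image of $V_k$ in $H$, and let $P_k$ be the orthogonal projection onto $H_k$. Fix a solver class $\Gamma_k$ on each $H_k$, with local term $\varphi_k$. The two types may be mixed.

The errors $e_k=u-u_k$ satisfy $s_k=P_ke_{k-1}$ and $r_k:=s_k-d_k=P_ke_k$. Accordingly, we call $e_0,\dots,e_J\in H$ an *admissible sweep* if

$$e_{k-1}-e_k\in H_k,\qquad (s_k,r_k)=(P_ke_{k-1},P_ke_k)\in\Gamma_k\qquad(1\le k\le J).$$

The worst-case rate $\sigma$ and the constant $K$ are defined by

$$\sigma=\sup\frac{|e_J|}{|e_0|},\qquad \sigma^2=1-\frac1K, \tag{3.2}$$

where the supremum is over admissible sweeps with $e_0\ne0$. If all classes are of type (L), then $\sigma$ is the norm of the error propagation operator.

For a decomposition $v=\sum_kv_k$ with $v_k\in H_k$, put

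$$w_k=\sum_{i>k}v_i,\qquad p_k=P_kw_{k-1},\qquad q_k=P_kw_k .$$

Thus $w_0=v$, $w_J=0$ and $p_k-q_k=v_k$. Define

$$K^\sharp(v)=\inf_{\sum v_k=v}\ \sum_{k=1}^J\varphi_k(p_k,q_k),\qquad K^\sharp=\sup_{|v|=1}K^\sharp(v). \tag{3.3}$$

In terms of $V$, the infimum runs over the decompositions of $v+c$ for all $c\in\mathcal N$. The condition for equality is the following.

**(U)** For each $k$ such that $\Gamma_k$ is of type (Q), there is a two-dimensional subspace $Z_k\subset H_k$ orthogonal to $H_i$ for all $i\ne k$.

**Lemma 3.1.** *For every admissible sweep and every decomposition of $v$,*

$$|e_0|^2-|e_J|^2=\sum_k(|s_k|^2-|r_k|^2), \tag{3.4}$$

$$\langle e_0,v\rangle=\sum_k\big(\langle s_k,p_k\rangle-\langle r_k,q_k\rangle\big), \tag{3.5}$$

$$|w_j|^2=\sum_{k>j}(|p_k|^2-|q_k|^2)\qquad(0\le j\le J). \tag{3.6}$$

*Proof.* The vectors $e_{k-1}$ and $e_k$ have the same component orthogonal to $H_k$, and so do $w_{k-1}$ and $w_k$. Hence

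$$\langle e_{k-1},w_{k-1}\rangle-\langle e_k,w_k\rangle=\langle s_k,p_k\rangle-\langle r_k,q_k\rangle .$$

Summation gives (3.5). Pairing each sequence with itself gives (3.4) and (3.6). □

### 3.2. The convergence rate identity

**Lemma 3.2.** *Assume (U). For every $v\in H$ there is an admissible sweep such that*

$$|e_0|^2-|e_J|^2\le1\qquad\text{and}\qquad K^\sharp(v)\le|e_0|^2|v|^2 .$$

The proof is deferred to Section 5. We can now prove the main result.

**Theorem 3.1.** *Assume (3.1), and let each $\Gamma_k$ be of type (L) or (Q). Then $K\le K^\sharp<\infty$, and so $\sigma<1$. If (U) holds, then $\sigma^2=1-1/K$ with*

$$K=\sup_{|v|=1}\ \inf_{\sum v_k=v}\ \sum_{k=1}^J\varphi_k\Big(P_k\sum_{i\ge k}v_i,\ P_k\sum_{i>k}v_i\Big). \tag{3.7}$$

*Proof.* By (3.1) and the open mapping theorem, every $v$ has a decomposition with $\sum|v_k|^2\le C|v|^2$, where $C$ is independent of $v$. The bound (2.5) then gives $K^\sharp<\infty$.

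Take an admissible sweep and any decomposition of $v=e_0$. By (3.5), (2.1), the Cauchy–Schwarz inequality and (3.4),

$$|e_0|^4\le\big(|e_0|^2-|e_J|^2\big)\sum_k\varphi_k(p_k,q_k).$$

Taking the infimum over decompositions gives $|e_0|^2\le K^\sharp(|e_0|^2-|e_J|^2)$. Thus $K\le K^\sharp$.

Under (U), the sweep from Lemma 3.2 satisfies $|e_0|^2\le K(|e_0|^2-|e_J|^2)\le K$. Hence $K^\sharp(v)\le K|v|^2$ for every $v$. □

In (3.7) the worst solver is chosen inside the infimum, separately in each term. Under (U), therefore, nothing is lost by using one decomposition for all admissible solvers at once.

**Corollary 3.1.**

*(i) If all classes are of type (L), then*

$$K=\sup_{|v|=1}\inf_{\sum v_k=v}\sum_k\big\langle\bar T_k^{-1}(v_k+T_k^*P_kw_k),\,v_k+T_k^*P_kw_k\big\rangle .$$

*(ii) If the classes are given by tolerances $\delta_k<1$, then*

$$K\le\sup_{|v|=1}\inf_{\sum v_k=v}\sum_k\frac{\big(|P_kw_{k-1}|+\delta_k|P_kw_k|\big)^2}{1-\delta_k^2},$$

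*with equality under (U).*

*(iii) If the classes are given by (2.7) with constants $\omega_k,\beta_k$, then*

$$K\le\sup_{|v|=1}\inf_{\sum v_k=v}\sum_k\frac{\omega_k}{\beta_k(2-\omega_k)}\big(|v_k|+\sqrt{\beta_k}\,|P_kw_k|\big)^2 .$$

*Under (U), the exact value of $K$ is (3.7) with the terms (2.3).*

*In (ii) and (iii), $\sigma$ is also the supremum of the rates of the linear methods that satisfy the stated conditions.*

*Proof.* Insert (2.2), (2.5) and (2.8) into Theorem 3.1. Condition (U) is void in case (i). The last assertion follows by applying Lemma 2.2 to each step of an admissible sweep. □

Part (i) is [13, Theorem 3.1]. Indeed, in the notation of that paper $H_k$ is identified with $\mathcal N_k^\perp$ and $\bar T_k=\mathcal Q_k\bar R_k\mathcal Q_kA_k$, so $\langle\bar T_k^{-1}y,y\rangle=((\mathcal Q_k\bar R_k\mathcal Q_k)^\dagger y,y)$. Part (iii) improves [13, Theorem 3.2] term by term, since

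$$\big(|v_k|+\sqrt{\beta_k}\,|P_kw_k|\big)^2\le2\big(|v_k|^2+\omega_k^2|P_kw_k|^2\big).$$

**Example 4: (U) cannot be omitted.** Let $J=2$ and $H_1=H_2=H$, with tolerance $\delta\in(0,1)$ in both steps. Then $\sigma=\delta^2$ and $K=1/(1-\delta^4)$. The sum in (3.3) is

$$\frac{(|v|+\delta|v_2|)^2+|v_2|^2}{1-\delta^2},$$

so $K^\sharp=1/(1-\delta^2)>K$.

### 3.3. Sharp comparison with exact solvers

Condition (U) is not assumed in this subsection. Let $\rho$ be the rate of the linear method obtained by replacing every solver of type (Q) with the exact solver, and put $K_0=1/(1-\rho^2)$. The exact solver has $S=0$ and local term $|p|^2$.

**Theorem 3.2.** *Suppose that all classes of type (Q) have radius at most $\delta<1$.*

*(a) We have*

$$K\le K^\sharp\le\frac{(1+\rho\delta)^2}{1-\delta^2}K_0,\qquad\text{and hence}\qquad\sigma\le\frac{\rho+\delta}{1+\rho\delta}. \tag{3.8}$$

*(b) If all classes are of type (Q) and $J\ge2$, then also*

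$$K\le K^\sharp\le\frac{1+2\delta\cos(\pi/J)+\delta^2}{1-\delta^2}K_0. \tag{3.9}$$

A linear solver of radius at most $\delta$ belongs to the class of Example 1. Both parts therefore also compare inexact linear solvers with exact ones.

*Proof.* Fix $K_1>K_0$. For a given decomposition, write $a_k=|p_k|$ and $c_k=|q_k|$.

(a) Let $|v|=1$, and denote by $\sum_L$ and $\sum_Q$ the sums over indices of the two types. Corollary 3.1(i) provides a decomposition with

$$B:=\sum\nolimits_L\varphi_k(p_k,q_k)+\sum\nolimits_Qa_k^2\le K_1 .$$

By (3.6) with $j=0$ and the inequality in (2.2), we have $\sum_Qc_k^2\le B-1$. Using (2.5) and the Cauchy–Schwarz inequality, we obtain

$$(1-\delta^2)K^\sharp(v)\le B+2\delta\sqrt{B(B-1)}+\delta^2(B-1)\le\big(\sqrt{K_1}+\delta\sqrt{K_1-1}\big)^2 .$$

Let $K_1\downarrow K_0$ and use $K_0-1=\rho^2K_0$. This proves the bound on $K^\sharp$. The bound on $\sigma$ follows from

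$$(1+\rho\delta)^2-(\rho+\delta)^2=(1-\rho^2)(1-\delta^2).$$

(b) Put $\theta=\pi/J$. We first show that every decomposition satisfies

$$\sum_{k=2}^Ja_kc_k\le\cos\theta\sum_{k=2}^Ja_k^2. \tag{3.10}$$

Since $c_J=0$, this is clear for $J=2$. Let $J\ge3$. From $c_j\le|w_j|$ and (3.6),

$$\sum_{k=j}^{J-1}(a_{k+1}^2-c_k^2)=|w_j|^2-c_j^2\ge0\qquad(2\le j\le J-1). \tag{3.11}$$

For $1\le k\le J-1$, set

$$t_k=\frac{\sin((k-1)\theta)}{\sin k\theta}=\cos\theta-\sin\theta\cot k\theta .$$

These numbers increase from $t_1=0$ to $t_{J-1}=2\cos\theta$, and $t_{k-1}+1/t_k=2\cos\theta$ for $2\le k\le J-1$. Multiplying (3.11) by $t_j-t_{j-1}$ and summing over $j$ gives $\sum_{k=2}^{J-1}t_kc_k^2\le\sum_{k=2}^{J-1}t_ka_{k+1}^2$. Therefore

$$2\sum_{k=2}^{J-1}a_kc_k\le\sum_{k=2}^{J-1}\Big(\frac{a_k^2}{t_k}+t_kc_k^2\Big)\le\sum_{k=2}^{J-1}\Big(\frac{a_k^2}{t_k}+t_ka_{k+1}^2\Big)=2\cos\theta\sum_{k=2}^Ja_k^2,$$

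which is (3.10).

Now let $v\in H$, $x=|v-P_1v|$ and $y=|P_1v|$. By Corollary 3.1(i), the vector $v-P_1v$ has a decomposition with $\sum_ka_k^2\le K_1x^2$. Add $P_1v$ to its first component. This leaves $w_1,\dots,w_J$ unchanged and gives a decomposition of $v$ with

$$a_1=y,\qquad B:=\sum_{k\ge2}a_k^2\le K_1x^2,\qquad\sum_{k\ge1}c_k^2=B-x^2 .$$

The last equality is (3.6). In particular $c_1\le x\sqrt{K_1-1}$, so

$$2\delta yc_1\le\delta^2x^2+(K_1-1)y^2 .$$

Put $\gamma=1+2\delta\cos\theta+\delta^2$, and note that $\gamma\ge1$. With (3.10) we get

$$\sum_k(a_k+\delta c_k)^2\le\gamma B+y^2-\delta^2x^2+2\delta yc_1\le\gamma K_1x^2+K_1y^2\le\gamma K_1|v|^2 .$$

Apply (2.5) and let $K_1\downarrow K_0$. □

Both bounds are optimal for every cone $\mathcal C$. In particular, adding Galerkin orthogonality to a tolerance does not improve them.

**Theorem 3.3.** *Let $\mathcal C$ be any cone as in Definition 2.1, with radius $\delta$. For every $J\ge2$ and $\rho\in[0,1)$, there is a finite dimensional problem with $J$ subspaces, all classes defined by $\mathcal C$, and exact rate $\rho$, such that*

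$$\frac K{K_0}\ge\frac{1+2\rho\delta\cos(\pi/J)+\rho^2\delta^2}{1-\delta^2}. \tag{3.12}$$

*Consequently, (3.8) is the best bound depending only on $\rho$ and $\delta$, and the factor in (3.9) is the best one depending only on $J$ and $\delta$.*

*Proof.* Regard $H=\mathbb C^J$ as a real Hilbert space, and let $f_1,\dots,f_J$ be the standard complex basis. Put $t=\sqrt{1-\rho^2}$ and define unit vectors

$$g_1=f_1,\qquad g_k=-\rho g_{k-1}+tf_k\quad(k\ge2).$$

Let $H_k=\mathbb Cg_k$. For $|z|<1$, consider the sweep with $r_k=zs_k$. Write $e_0=\sum x_kf_k$ and $s_k=\xi_kg_k$.

The first $k-1$ corrections do not change the $k$th coordinate, so $f_k^*e_{k-1}=x_k$. Also $g_{k-1}^*e_{k-1}=z\xi_{k-1}$. Thus

$$\xi_1=x_1,\qquad\xi_k=-\rho z\xi_{k-1}+tx_k\quad(k\ge2).$$

The map $x\mapsto\xi$ is bijective, and by (3.4),

$$\frac{|e_0|^2}{|e_0|^2-|e_J|^2}=\frac{|\xi_1|^2+t^{-2}\sum_{k\ge2}|\xi_k+\rho z\xi_{k-1}|^2}{(1-|z|^2)\sum_k|\xi_k|^2}. \tag{3.13}$$

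For $z=0$ the supremum is $t^{-2}$, so the exact rate is $\rho$.

Now choose $z\in\Lambda$ with $|z|=\delta$. The sweep is admissible, because $G(s,zs)=|s|^2M(z)$. Let $F$ be the $(J-1)\times J$ matrix of the map $\xi\mapsto(\xi_k+\rho z\xi_{k-1})_{k\ge2}$. Then $FF^*$ is a Hermitian tridiagonal Toeplitz matrix with diagonal $1+\rho^2\delta^2$ and off-diagonal entries of modulus $\rho\delta$. Its largest eigenvalue is $1+\rho^2\delta^2+2\rho\delta\cos(\pi/J)$. Dropping $|\xi_1|^2$ from the numerator of (3.13) and maximizing over $\xi$ proves (3.12).

The two optimality statements follow by letting $J\to\infty$ and $\rho\to1$, respectively. □

For the tolerance class one can take $z=\delta$ and work in $\mathbb R^J$. The example is then point relaxation with parameter $1-\delta$ for the Kac–Murdock–Szegő matrix $((-\rho)^{|i-j|})$.

Theorem 3.2(a) has two further consequences.

- If every class of type (Q) allows the exact step, then $K_0\le K$. Hence $K\le K^\sharp\le\frac{1+\delta}{1-\delta}K$, even when (U) fails.
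- Any $m$ sweeps form one sweep over $mJ$ subspaces. If $m$ sweeps of the linear comparison method contract the error by $\rho_m$, then $m$ inexact sweeps contract it by $(\rho_m+\delta)/(1+\rho_m\delta)$ or better.

## 4. Two Illustrations

We first consider a two-level Schwarz method for a Neumann problem. Let $\Omega$ be a bounded connected polyhedral domain with a coarse simplicial mesh. Let $V$ be the space of continuous piecewise linear functions on a refinement of that mesh, and set

$$(Av,w)=\int_\Omega\kappa\,\nabla v\cdot\nabla w\,dx,$$

where $\kappa>0$ is constant on each coarse element. The null space consists of the constants.

Let $V_1$ be the coarse finite element space. For $k\ge2$, let $V_k$ consist of the functions in $V$ supported in the closure of a subdomain $\Omega_k$, and assume (3.1). We solve exactly on $V_1$. On each other $V_k$ we allow any solver from Example 2 with tolerance $\delta_k\le\delta<1$, and we put $\tau_k=\delta_k/\sqrt{1-\delta_k^2}$.

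**Theorem 4.1.** *Suppose that each $\Omega_k$ contains the supports of two fine nodal basis functions, each support lying in the interior of a coarse element and meeting no other subdomain. Then the worst-case rate over these solvers is $\sigma=(1-1/K)^{1/2}$, where*

$$K=\sup_{|v|=1}\inf_{\sum v_k=v}\Big[\sum_{k\ge1}|P_kw_{k-1}|^2+\sum_{k\ge2}\big(\tau_k^2|v_k|^2+2\tau_k|v_k\wedge P_kw_k|\big)\Big].$$

*With or without the assumption on the supports, the rate $\rho$ with exact solves satisfies*

$$1-\sigma\ge\frac{1-\delta}{1+\rho\delta}\,(1-\rho). \tag{4.1}$$

*Proof.* Let $\psi$ be one of the two basis functions in $\Omega_k$. Its support makes it orthogonal to $V_i$ for $i\ge2$, $i\ne k$. For $w\in V_1$, the field $\kappa\nabla w$ is constant on the support of $\psi$, and $\int\nabla\psi\,dx=0$. So $\psi$ is also orthogonal to $V_1$. The two functions are independent modulo constants, and (U) follows.

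The identity now follows from Theorem 3.1 and (2.6), since $|p_k\wedge q_k|=|v_k\wedge q_k|$. Inequality (4.1) is a rearrangement of (3.8). □

The second sum in the identity is the exact cost of inexactness for this class of solvers. A particular solver, such as conjugate gradients, may do better. By (4.1), any bound $\rho\le\rho_*<1$ that is uniform in the mesh size, the coefficient or the number of subdomains yields an equally uniform bound for $\sigma$. For instance, $\rho=0.9$ and $\delta=0.1$ give $\sigma<0.918$ for every $J$.

The second illustration is infinite dimensional. Let $\nu$ be a probability measure on a product of $J$ spaces, and take $V=L^2(\nu)$ and $Av=v-\int v\,d\nu$. Then $H$ is the space of functions of mean zero. Let $\Pi_k$ be the conditional expectation given all coordinates except the $k$th, and let $H_k$ be its null space. The exact sweep is the deterministic-scan Gibbs operator $E=\Pi_J\cdots\Pi_1$. Suppose its norm $\rho$ on $H$ is less than one. Then (3.1) holds, because $I-E$ is invertible on $H$ and has range in $\sum H_k$.

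Replace $\Pi_k$ by a Markov operator $U_k$, such as a Metropolis update, for which

$$U_k\Pi_k=\Pi_kU_k=\Pi_k,\qquad\|U_k-\Pi_k\|\le\delta<1 .$$

Then $e-U_ke\in H_k$ and $P_kU_ke=(U_k-\Pi_k)P_ke$, so each step has tolerance $\delta$. Hence the norm $\sigma$ of $U_J\cdots U_1$ on $H$ satisfies (4.1), whatever the number of coordinates. Related comparisons are known for random scans [9], for two components [2], and between random and deterministic scans [4, 8]. The limiting gap ratio $(1-\delta)/(1+\delta)$ already occurs in an example of Kwon [4, Propositions 3.5 and 4.2]. Inequality (4.1) shows that no smaller ratio is possible.

## 5. Proof of Lemma 3.2

A duality argument produces a sweep whose steps lie in convex hulls of sets of admissible steps. We then use the uncoupled directions to make each step admissible without disturbing the others. The following lemma performs this second operation.

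**Lemma 5.1.** *Let $\Gamma$ be a solver class on $W$. Suppose that $s,r\in W$ and $\mu\ge0$ satisfy*

$$(\langle s,p\rangle-\langle r,q\rangle)^2\le\mu\,\varphi(p,q)\qquad\forall p,q\in W. \tag{5.1}$$

*(i) If $\Gamma$ is of type (L), then $(s,r)\in\Gamma$ and $|s|^2-|r|^2\le\mu$.*

*(ii) If $\Gamma$ is of type (Q) and $Z\subset W$ is two-dimensional, there is $(\tilde s,\tilde r)\in\Gamma$ with*

$$\tilde s-s\in Z,\qquad\tilde r-r\in Z,\qquad|\tilde s|\ge|s|,\qquad|\tilde s|^2-|\tilde r|^2\le\mu .$$

*Proof.* Let $\Gamma^\mu=\{(s',r')\in\Gamma:|s'|^2-|r'|^2\le\mu\}$. Since $\Gamma$ is invariant under multiplication by real scalars,

$$\sup_{(s',r')\in\Gamma^\mu}\big(\langle s',p\rangle-\langle r',q\rangle\big)=\sqrt{\mu\,\varphi(p,q)} .$$

By (5.1) and the separation theorem, $(s,r)$ lies in the closed convex hull of $\Gamma^\mu$. For type (L), the set $\Gamma^\mu=\{(s',Ss'):\langle\bar Ts',s'\rangle\le\mu\}$ is closed and convex. This proves (i).

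For type (Q), let $\mathcal C^\mu=\{M\in\mathcal C:M_{11}-M_{22}\le\mu\}$. This set is closed and convex. It is also bounded, because its elements are positive semidefinite and satisfy $M_{22}\le M_{11}\le\mu/(1-\delta^2)$, where $\delta$ is the radius. Consider

$$\mathcal D=\{(s',r'):\ M\succeq G(s',r')\text{ for some }M\in\mathcal C^\mu\}.$$

Compactness of $\mathcal C^\mu$ shows that $\mathcal D$ is closed. It is convex, because $\xi^tG(s',r')\xi=|\xi_1s'+\xi_2r'|^2$ is a convex function of $(s',r')$ for each $\xi\in\mathbb R^2$. It contains $\Gamma^\mu$, and therefore it contains $(s,r)$.

Choose $M\in\mathcal C^\mu$ with $M\succeq G(s,r)$. Let $s^\perp,r^\perp$ be the components of $s,r$ orthogonal to $Z$. Then $M\succeq G(s,r)\succeq G(s^\perp,r^\perp)$. Since $\dim Z=2$, there are $f,g\in Z$ with

$$G(f,g)=M-G(s^\perp,r^\perp).$$

Set $\tilde s=s^\perp+f$ and $\tilde r=r^\perp+g$. Then $G(\tilde s,\tilde r)=M$, and all the assertions in (ii) follow. □

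*Proof of Lemma 3.2.* Fix $v\in H$.

*Step 1: duality.* On $X=\prod_k(H_k\times H_k)$, define the continuous seminorm

$$N\big((p_k,q_k)_k\big)=\Big(\sum_k\varphi_k(p_k,q_k)\Big)^{1/2}.$$

Let $D:\prod_kH_k\to X$ be the linear map $(v_k)_k\mapsto(p_k,q_k)_k$ from Section 3.1. It is injective, since $v_k=p_k-q_k$.

The function $m=\sqrt{K^\sharp(\cdot)}$ is the quotient seminorm of $N\circ D$ under the summation map. It is continuous because $K^\sharp<\infty$, which was shown in the proof of Theorem 3.1 without using Lemma 3.2. The Hahn–Banach and Riesz theorems give $e_0\in H$ with

$$\langle e_0,v\rangle=m(v),\qquad|\langle e_0,y\rangle|\le m(y)\quad\forall y\in H .$$

In particular,

$$K^\sharp(v)\le|e_0|^2|v|^2. \tag{5.2}$$

The functional $D(y_k)_k\mapsto\langle e_0,\sum_ky_k\rangle$ on the range of $D$ is bounded in absolute value by $N$. Extend it to a linear functional $\ell$ on $X$ with $|\ell|\le N$. This extension is continuous, so there are $s_k,r_k\in H_k$ such that

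$$\ell\big((p_k,q_k)_k\big)=\sum_k\ell_k(p_k,q_k),\qquad\ell_k(p,q)=\langle s_k,p\rangle-\langle r_k,q\rangle .$$

*Step 2: the pairs $(s_k,r_k)$ form a sweep.* Evaluate $\ell\circ D$ at the tuple whose only nonzero entry is $y\in H_j$, in position $j$. For this tuple, $w_k=y$ when $k<j$ and $w_k=0$ otherwise. Thus

$$\langle s_j,y\rangle+\sum_{k<j}\langle s_k-r_k,y\rangle=\langle e_0,y\rangle\qquad\forall y\in H_j .$$

Define $e_j=e_0-\sum_{k\le j}(s_k-r_k)$. Then

$$e_{j-1}-e_j\in H_j,\qquad P_je_{j-1}=s_j,\qquad P_je_j=r_j. \tag{5.3}$$

*Step 3: the local energy bounds.* Put $\mu_k=\sup\{\ell_k(p,q)^2:\varphi_k(p,q)\le1\}$. Since $|\ell_k|\le\sqrt{\varphi_k}$, we have $\mu_k\le1$ and $\ell_k^2\le\mu_k\varphi_k$.

For $\varepsilon>0$, choose $(p_k,q_k)$ with $\varphi_k(p_k,q_k)\le1$ and $\ell_k(p_k,q_k)\ge\sqrt{\mu_k}-\varepsilon$. Applying $\ell\le N$ to $(\sqrt{\mu_k}\,p_k,\sqrt{\mu_k}\,q_k)_k$ and letting $\varepsilon\to0$ gives $\sum\mu_k\le(\sum\mu_k)^{1/2}$. Hence

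$$\sum_k\mu_k\le1. \tag{5.4}$$

*Step 4: an admissible sweep.* Apply Lemma 5.1 to $(s_k,r_k)$ and $\mu_k$, with $Z=Z_k$ for type (Q). We obtain pairs

$$(\tilde s_k,\tilde r_k)=(s_k+x_k,\,r_k+y_k)\in\Gamma_k,\qquad|\tilde s_k|\ge|s_k|,\qquad|\tilde s_k|^2-|\tilde r_k|^2\le\mu_k .$$

Here $x_k=y_k=0$ for type (L). In both cases $x_k$ and $y_k$ belong to $H_k$ and are orthogonal to $H_i$ for all $i\ne k$. Set

$$\tilde e_j=e_j+\sum_{k\le j}y_k+\sum_{k>j}x_k\qquad(0\le j\le J).$$

By (5.3) and this orthogonality, $\tilde e_{j-1}-\tilde e_j\in H_j$, $P_j\tilde e_{j-1}=\tilde s_j$ and $P_j\tilde e_j=\tilde r_j$. So the new sweep is admissible. By (3.4) and (5.4),

$$|\tilde e_0|^2-|\tilde e_J|^2\le\sum_k\mu_k\le1 .$$

Finally, the vectors $x_k$ are mutually orthogonal. Since $e_0-e_{k-1}\in\sum_{i<k}H_i$, we also have $\langle e_0,x_k\rangle=\langle e_{k-1},x_k\rangle=\langle s_k,x_k\rangle$. Therefore

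$$|\tilde e_0|^2=|e_0|^2+\sum_k\big(|\tilde s_k|^2-|s_k|^2\big)\ge|e_0|^2 .$$

Together with (5.2), this gives $K^\sharp(v)\le|\tilde e_0|^2|v|^2$. The sweep $\tilde e_0,\dots,\tilde e_J$ has both required properties. □
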